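# Nearly Optimal Gulps: a Leaf Relevance that Competes with Every Few-Gulp Strategy on Game Trees of Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective search must decide which leaves are worth expanding. Baum and Smith cast this as a decision problem on a minimax tree with independent random leaves, in which expanding a leaf reveals its value. They proposed to give each leaf one score and to expand the top scorers in batches, called gulps. We prove that, with a new score, this plan is nearly optimal among all strategies that use few gulps.

Let the tree have $n$ leaves with values in $[0,1]$, depth $O(\log n)$, and $m$ moves at the root. For each fixed $\alpha>0$ there is a constant $C$ and a score with the following property. If any strategy expands $k$ leaves in $r$ gulps, then $O(n^{\alpha}r^{C}(m/\varepsilon)^2)$ gulps of the $k$ top scorers come within $\varepsilon$ of its expected payoff. All scores can be computed in $O(ns)$ operations when the leaves take $s$ distinct values.

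One-at-a-time search cannot be matched in this way. On a uniform binary tree, $n^{o(1)}$ gulps need $n^{1-o(1)}$ expansions where it needs $O(n^{0.695})$. We also show that Baum and Smith's own score can need $\Omega(n)$ expansions to match a single well chosen one. The results are asymptotic, and the constants are large.

## 1 Introduction

A program that knows how uncertain its leaf evaluations are can ask which leaves it should examine before moving. Baum and Smith [1] made this question precise in their "metagame". They wrote down its optimal strategy and judged it too expensive to compute. In its place they made two commitments. Each leaf would get a single number, its *relevance*. The most relevant leaves would be expanded in *gulps*, so that the tree is revalued only a few times. They proved that their relevance, the expected step size (ESS), approximates another quantity attached to a single leaf. They did not prove that the resulting search is close to the best possible.

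Can any relevance deliver that? There are two reasons for doubt. A leaf may affect the move only in conspiracy with many others. A leaf may also be valuable mainly as a signpost, because it shows where the next gulp should go. An optimal strategy plans for both effects several gulps ahead, and a ranking of single leaves appears to plan for neither.

We show that a ranking suffices. On trees of logarithmic depth, for a fixed number of moves and a fixed accuracy, our rule matches every strategy with $n^{o(1)}$ gulps at an overhead of $n^{o(1)}$ in expansions. This benchmark includes the best fixed set of leaves. It also includes every adaptive schedule of geometrically growing gulps, which is the kind used in [1].

The idea is as follows. Cut the tree into pieces of constant depth. If a competitor examines the subtrees below a piece independently, its gain is bounded by a Shapley-like share of the variance. To beat this bound by much, it must learn something in one subtree and use it in another. That takes two separate periods of work. We measure the competitor's effort with a norm that charges extra for work spread over separate periods, and the extra charge pays for the advantage. With few gulps this norm is never much larger than the total effort.

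### 1.1 Relationship to previous work

Russell and Wefald [13] introduced the decision theoretic control of game tree search, using a myopic approximation. Hay, Russell, Tolpin and Shimony [9] developed it as a sequential decision problem.

The closest guarantees are due to Blanc, Lange and Tan, who analyze querying the most influential variable of a Boolean function. For monotone functions their analysis matches $k$ adaptive queries with about $k^2$ [3]. For general functions they obtain an overhead proportional to the total influence [4]. On the tree of §5.2 the total influence is about $n^{0.306}$. Their benchmark is one-at-a-time search, which is stronger than ours, and their overhead is a fixed power. We know of no earlier efficient rule with subpolynomial overhead on these trees, even against two gulps.

Exact evaluation of AND/OR trees at least expected cost is a different problem, studied by Greiner et al. [6]. Happach, Hellerstein and Lidbetter [8] approximate the best nonadaptive order within a constant factor. Hellerstein et al. [10] show that adaptivity can save a polynomial factor.

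We borrow several tools. The score in §3.2 is a sum of noisy influences, and its potential function in Appendix B is that of Blanc, Gupta, Lange and Tan [2]. The sum imitates Owen's Shapley effects [11], and a score of this flavor is contemplated in footnote 17 of [1]. The replicas of Appendix A resemble boosted sampling [7]. The divergence used there is the triangular discrimination [14]. The recursive relevance and the norm over gulps are, as far as we know, new.

### 1.2 Outline of the rest of the paper

§2 gives the model and the main theorem. §3 defines the relevance and states its two properties, which are proved in Appendices A and B. §4 gives the algorithm and deduces the main theorem. §5 compares it with ESS and with one-at-a-time search. §6 states the main open question.

## 2 A formal model

The root has $m$ children $v_1,\dots,v_m$, the moves. Their values $Y_1,\dots,Y_m$ are computed by max and min from the viewpoint of the player on move. There are $n$ leaves. Their values are independent, have known distributions, and lie in a set of $s$ numbers in $[0,1]$.

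A *gulp strategy* repeatedly names a set of leaves and is told their values. It may be randomized, and each set may depend on everything seen earlier. Finally it picks a move $J$. Its *payoff* is $\mathbf E\,Y_J$. Let $\mathrm{OPT}(k,r)$ be the best payoff available with at most $k$ expansions in at most $r$ gulps.

A *state* records the values seen so far. In every state the leaves are still independent. An expanded leaf simply has a one-point distribution.

We make the subtree of each move binary. Replace a node by a binary tree of nodes of the same type, in which a child holding a fraction $p$ of its leaves lies at depth at most $\lceil\log_2(1/p)\rceil$. Kraft's inequality permits this. If the original depth is $D$, the new subtrees have height at most $d\le D+\log_2 n$.

**Main Theorem.** Fix $0<\delta\le 1/4$. There is an integer $\ell=O(\delta^{-2}\log(1/\delta))$ and a relevance $W_L$, computable for all leaves in $O(ns\ell^2)$ arithmetic operations, with the following property. Expand the $g$ most relevant leaves and recompute the relevances. Do this $R$ times, and then choose the move of highest posterior mean. For all positive integers $k,r,g$ and all $\varepsilon>0$, the payoff is at least $\mathrm{OPT}(k,r)-\varepsilon$ whenever

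$$R\;\ge\;4\,e^{4\delta(d+\ell)}\;r^{50\ell/\delta}\,(m/\varepsilon)^2\,\lceil k/g\rceil. \tag{1}$$

The relevance does not depend on $k$, $r$, $g$ or $\varepsilon$. If $D=O(\log n)$, then $e^{4\delta d}=n^{O(\delta)}$, and $g=k$ gives the statement in the abstract.

We may also tune $\delta$ to $r$. Take $\delta=(\log_2(2r)/d)^{1/4}$, provided this is at most $1/4$. The factor in front of $(m/\varepsilon)^2$ becomes $\exp O(\delta d\log(1/\delta))$. This is $n^{o(1)}$ when $d=\Theta(\log n)$ and $r=n^{o(1)}$.

## 3 Expansion importance

Fix a threshold $z\in[0,1)$. The *bit* of a node is 1 if its value exceeds $z$, and 0 otherwise. Max and min act on bits as OR and AND. Let $P_v$ be the probability, in the current state, that the bit of $v$ is 1. Put

$$V_v=P_v(1-P_v),\qquad \mu_v=\min(P_v,1-P_v).$$

Let $\tau=(\delta/4)^{4/\delta}$, so that $\tau\le\tau^{\delta/2}=\delta^2/16$. Let $\ell$ be the least positive integer with

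$$48(\ell+8)^2\le\delta\tau^2e^{2\delta\ell}. \tag{2}$$

Then $\ell=O(\delta^{-2}\log(1/\delta))$. Set

$$N=2^\ell,\qquad q=\frac{\delta}{50\ell},\qquad \Lambda=\frac{24e^{\delta\ell}}{\tau},\qquad K_h=2e^{4\delta(h+\ell)}.$$

We define a weight $w^v_L$ for each node $v$ and each leaf $L$ below it. At a leaf, $w^L_L=2\mu_L$. An internal node $v$ has certain *successors* $u$, whose subtrees partition its leaves, and multipliers $\nu_u$. For $L$ below $u$ we put

$$w^v_L=\nu_u\,w^u_L .$$

The successors depend on whether $v$ is *rare* ($\mu_v<\tau$) or *open* ($\mu_v\ge\tau$).

### 3.1 Rare nodes

The successors of a rare node are its children $a$ and $b$. Let $o$ be the less likely bit of $v$. Let $x_v,x_a,x_b$ be the probabilities that these three nodes have bit $o$. There are two cases.

- *Joint:* $v$ has bit $o$ exactly when both children do. Name the children so that $x_a\le x_b$. Put $\nu_a=(1+\delta)x_b$ and $\nu_b=8x_a/\delta$.
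- *Alternative:* $v$ has bit $o$ exactly when at least one child does. Put $\nu_a=\nu_b=1+\delta$.

### 3.2 Open nodes

The successors of an open node are its *blocks*: the descendants $\ell$ levels below it, and any leaves that are nearer. There are at most $N$ blocks. The part of the tree from $v$ down to them is its *piece*.

Draw the block bits independently with probabilities $P_u$. Make a second copy in which each bit is independently kept with probability $\rho$ and redrawn otherwise. A block is *pivotal* if flipping its bit flips the bit of $v$. Let $J_u(\rho)$ be the probability that $u$ is pivotal in both copies. Put

$$\sigma_u=\sum_{i=0}^{\ell}2^{-i}J_u(1-2^{-i}),\qquad \nu_u=\Lambda\,(\sigma_u+1/N).$$

The $i$-th term of $\sigma_u$ accounts for conspiracies of about $2^i$ blocks. The term $1/N$ keeps a little weight on every block, in case it is a signpost.

### 3.3 The relevance and its two properties

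For a leaf $L$ below move $j$, define

$$W_L=\int_0^1 w_L^{v_j}\,dz .$$

Both properties concern a fixed threshold. Run a gulp strategy from the current state, and let $M_v$ be the final posterior probability that the bit of $v$ is 1. The *gain* on $v$ is $G(v)=\mathbf E(M_v-P_v)^2$.

Let $p_L(t)$ be the probability that the strategy expands $L$ in gulp $t$. Using the weights of the starting state, put

$$F_v(t)=\sum_L w^v_L\,p_L(t),\qquad \|F\|=\Big(\sum_t F(t)^q\Big)^{1/q}.$$

Since $q<1$, this "norm" is superadditive on nonnegative vectors. It is largest when a given total is spread over many gulps.

**Gain Theorem.** For every state, node $v$ and gulp strategy, $G(v)\le 2\|F_v\|$.

Thus a competitor with few gulps cannot learn much unless some $k$ leaves carry a fair amount of weight *now*. The second property says that the supply of weight is limited, although the weights change after each gulp.

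**Supply Theorem.** Run any gulp strategy from any state. Whenever a leaf $L$ below $v$ is expanded, collect the weight $w^v_L$ that it had at the start of that gulp. If $v$ has height $h$, the expected total collected is at most $K_h\,\mu_v^{1-\delta}$.

## 4 Putting it all together: algorithm and time analysis

One gulp consists of the following steps. Steps 1–3 are done once for each of the at most $s+1$ essentially different thresholds.

1. Compute $P_v$ at all nodes, from the leaves up.
2. For each open node and each $\rho=1-2^{-i}$, compute all the $J_u(\rho)$ in its piece.
3. Give each move the number 1. Working downward, each node adds $\nu_u$ times its number to the number of each successor $u$. The weight of leaf $L$ is $2\mu_L$ times its number.
4. Integrate over thresholds and expand the $g$ leaves of largest $W_L$, or all the remaining leaves if there are fewer.

For step 2, let $C$ be the probability that a node's bit is 1 in both copies. At a block, $C=\rho P+(1-\rho)P^2$. At an AND node the children's values of $C$ multiply. At an OR node their values of $1-2P+C$ multiply. Then $J_u(\rho)$ is the product of the corresponding quantities over the siblings along the path from $v$ to $u$.

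So one upward and one downward pass through the piece suffice. Each node lies in at most $\ell+1$ pieces, and the total is $O(ns\ell^2)$ operations.

**Proof of the Main Theorem.** Let $S_i$ be the total relevance of our $i$-th gulp. Integrating the Supply Theorem over thresholds and summing over moves gives $\sum_i\mathbf E S_i\le mK_d$. Fix an $i\le R$ with $\mathbf E S_i\le mK_d/R$.

Condition on our state at the start of gulp $i$, and let $\bar Y_j$ be the posterior means of the moves. Let $\pi$ attain $\mathrm{OPT}(k,r)$, and let $J$ be its move. Under this conditioning $\pi$ is still a strategy with at most $k$ expansions and $r$ gulps. Since $Y_j$ is the integral of its bit over $z$,

$$\mathbf E Y_J-\max_j\bar Y_j\;\le\;\sum_j\mathbf E\big|\mathbf E[Y_j\mid\text{what }\pi\text{ sees}]-\bar Y_j\big|\;\le\;\Big(m\sum_j\int_0^1G(v_j)\,dz\Big)^{1/2}. \tag{3}$$

A vector with $r$ coordinates satisfies $\|F\|\le r^{1/q}\sum_tF(t)$. Put $p_L=\sum_tp_L(t)$. By the Gain Theorem,

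$$\sum_j\int_0^1 G(v_j)\,dz\;\le\;2r^{1/q}\sum_Lp_LW_L\;\le\;2r^{1/q}\lceil k/g\rceil S_i .$$

The last step uses $p_L\le1$ and $\sum_L p_L\le k$.

Now average over our state. By Jensen's inequality,

$$\mathrm{OPT}(k,r)-\mathbf E\max_j\bar Y_j\le m\sqrt{2r^{1/q}\lceil k/g\rceil K_d/R}.$$

This is at most $\varepsilon$ by (1). Our remaining gulps cannot lower the expected best posterior mean. QED.

## 5 Two comparisons

### 5.1 The expected step size

Let move 1 be the current favorite and put $Q=\max_jY_j-Y_1$. The ESS of a leaf [1, §7.4] is the expected absolute change in the posterior mean of $Q$ when that leaf is expanded.

**Theorem.** On a tree of depth 2 with $n+2$ leaves, expansion in order of ESS needs at least $3n/16$ expansions to come within $1/32$ of $\mathrm{OPT}(1,1)$.

**Proof.** Let $Y_1=1/2$ and $Y_2=\max(X,Z_1,\dots,Z_n)$. Here $X$ is $0$ or $1/2$ with equal probability. Each $Z_i$ is 1 with probability $p$ and 0 otherwise, where $(1-p)^n=3/4$. Thus $p<1/(3n)$. Expanding $X$ alone yields payoff $9/16$.

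Until a 1 is found or $X$ is expanded, move 2 has mean at most $7/16$, and $Q=\frac12\max_iZ_i$. So $X$ has ESS zero, while every unexpanded $Z_i$ has positive ESS. After $K\le n$ expansions, in gulps of any size, the payoff is therefore at most $1/2+Kp/2\le1/2+K/(6n)$. QED.

### 5.2 One-at-a-time search

Baum and Smith asked whether a gulp might be worth much less than the same number of single expansions [1, §5]. On Pearl's uniform tree [12], our two theorems show that it is. Related lower bounds for worst case inputs appear in [5].

Let each of two moves lead to a complete binary tree of even height $d$. Levels alternate between max and min, with min nearest the leaves. Each leaf is 1 with probability $p=(\sqrt5-1)/2$ and 0 otherwise. Every node then has $P_v=p$ or $1-p$.

**Theorem.** On this tree, $O(n^{0.695})$ one-at-a-time expansions improve on moving at once by $0.2$. Any strategy with $n^{o(1)}$ gulps needs $n^{1-o(1)}$ expansions to improve on it by $0.1$.

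**Proof.** Evaluate move 1 from left to right with cutoffs. Each node examined requires its second child with probability $p$, so the expected cost is $(1+p)^d=O(n^{0.695})$. Choosing move 1 exactly when it wins gains $p(1-p)>0.23$. Stopping at 100 times the expected cost loses at most $0.01$.

By symmetry, all leaves initially have the same weight. Applying the Supply Theorem to one gulp of all the leaves shows that this weight is at most $K_d2^{-d}$. By (3) and the Gain Theorem, $k$ expansions in $r$ gulps improve the payoff by at most $2(r^{1/q}kK_d2^{-d})^{1/2}$. For $r=n^{o(1)}$, an improvement of $0.1$ forces $k\ge n^{1-O(\delta)-o(1)}$. This holds for every fixed $\delta$. QED.

## 6 Conclusion: one number per leaf is enough

For trees of logarithmic depth with independent leaves, the two commitments of Baum and Smith have very different prices. Using few gulps can cost a power of $n$. Once that is accepted, replacing all planning by a single score per leaf costs only $n^{o(1)}$, at fixed accuracy and a fixed number of moves.

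Our constants are impractical: $\ell$ is already in the hundreds at $\delta=1/4$. We have not treated transpositions, or expansions that only sharpen a leaf's distribution.

The main open question is whether an efficient rule that expands one leaf at a time can match the best one-at-a-time strategy with overhead $n^{o(1)}$.

## Appendix A: Proof of the Gain Theorem

In both appendices a strategy tosses all its coins at the start, and conditioning on a later state includes these coins. Posterior probabilities are martingales. A strategy on the whole tree induces a randomized strategy on any subtree, with the outside leaves acting as extra coins.

For an event $A$ with current probability $x$ and final posterior $M$, put

$$\Gamma(A)=\mathbf E\,\frac{(M-x)^2}{M+x}\qquad(0/0=0).$$

Let $\Gamma(v)$ be this quantity for the event that $v$ has its less likely bit, with ties broken arbitrarily. Since $x\le M+x\le2$,

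$$G(v)\le2\Gamma(v),\qquad \mu_v\Gamma(v)\le G(v),\qquad \Gamma(\text{either bit of }v)\le4\Gamma(v). \tag{4}$$

We prove by induction on height that

$$\Gamma(v)\le\|F_v\| \tag{5}$$

for all states and all randomized gulp strategies. By (4) this implies the theorem.

At a leaf with $\mu_L=x$,

$$\Gamma(L)=\Big(\frac{x(1-x)^2}{1+x}+(1-x)x\Big)\sum_tp_L(t)\le\sum_tF_L(t)\le\|F_L\| .$$

### A.1 Rare nodes

**Lemma.** Let $A$ and $B$ be events determined by disjoint subtrees, with probabilities $x_A$ and $x_B$. Then for every strategy

$$\Gamma(A\cap B)\le(1+\delta)\,x_B\,\Gamma(A)+(2/\delta)\,x_A\,\Gamma(B).$$

**Proof.** Assume $x_Ax_B>0$, as otherwise the left side vanishes. Let $\psi(y)=(1-y)/(1+y)$. If $y\ge0$ has mean 1, then

$$\mathbf E\psi(y)=\mathbf E\frac{(y-1)^2}{2(1+y)},\qquad\text{and so}\qquad \mathbf E\,\psi(y)^2\le2\,\mathbf E\psi(y).$$

Let $y$ and $y'$ be the ratios of final to current probability for $A$ and $B$. The ratio for $A\cap B$ is $yy'$, and all three ratios have mean 1. Thus $\Gamma(A)=2x_A\mathbf E\psi(y)$, and similarly for the other two events.

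The identity $\psi(yy')\big(1+\psi(y)\psi(y')\big)=\psi(y)+\psi(y')$, together with $|\psi|\le1$, gives

$$\psi(yy')\le\psi(y)+\psi(y')+\frac\delta2\psi(y)^2+\frac1{2\delta}\psi(y')^2 .$$

Take expectations and multiply by $2x_Ax_B$. QED.

Let $v$ be rare, and let $A$ and $B$ be the events that $a$ and $b$ have bit $o$.

In the joint case $x_a<\sqrt\tau<1/2$, so $\Gamma(A)=\Gamma(a)$. The Lemma and (4) give $\Gamma(v)\le\nu_a\Gamma(a)+\nu_b\Gamma(b)$.

In the alternative case $x_a,x_b<\tau$. The function $(M-x)^2/(M+x)$ is convex and homogeneous, so $\Gamma$ is subadditive on disjoint unions. Write $A\cup B$ as the disjoint union of $A$ and $B\cap\bar A$. Then

$$\Gamma(v)\le\Gamma(a)+(1+\delta)\Gamma(b)+(8\tau/\delta)\Gamma(a)\le\nu_a\Gamma(a)+\nu_b\Gamma(b).$$

In both cases, induction and superadditivity give (5).

### A.2 Three facts about a piece

Let $v$ be open. Sums over $u$ run over its blocks.

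**(a)** *For every strategy and starting state, $G(v)\le\sum_uG(u)$.*

Expand the leaves of each gulp one by one. Each step changes the posterior of at most one block, and changes that of $v$ by no more. A gain is the sum of the expected squares of these martingale increments.

**(b)** *If the final posteriors of the blocks are independent, then $G(v)\le6\sum_u\sigma_uG(u)$.*

The probability of $v$ is a multilinear function of the block probabilities $y_u$. Write it as $\sum_Ac_A\prod_{u\in A}(y_u-P_u)$, where $A$ ranges over sets of blocks. At Boolean points, its derivative in $y_u$ is the indicator that $u$ is pivotal. Hence

$$J_u(\rho)=\sum_{A\ni u}\rho^{|A|-1}c_A^2\prod_{u'\in A\setminus u}V_{u'} .$$

By independence, and since $G(u')\le V_{u'}$,

$$G(v)=\sum_{A\ne\emptyset}c_A^2\prod_{u\in A}G(u)\le\sum_uG(u)\sum_{A\ni u}\frac{c_A^2}{|A|}\prod_{u'\in A\setminus u}V_{u'} .$$

For $i=\lceil\log_2|A|\rceil$ we have $2^{-i}(1-2^{-i})^{|A|-1}\ge1/(2e|A|)$. So the inner sum is at most $2e\sigma_u\le6\sigma_u$.

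**(c)** *If the block probabilities change by a total of $\Delta$ in absolute value, each $\sigma_u$ changes by at most $4\Delta$.*

The joint law of the two copies changes by at most $2\Delta$ in total variation, and $\sum_i2^{-i}<2$.

### A.3 Open nodes

Let $\pi$ be a gulp strategy with gain $G=G(v)>0$.

**Step 1. Find the first gulp that teaches something.** Let $\theta=1/(74N^3)$. Let $a(t)$ be the sum of the gains on the blocks from the first $t$ gulps. Let $t^*$ be the least $t$ with $a(t)\ge\theta G$. It exists by (a), and it is not random.

Let $\mathcal F$ be the state just before gulp $t^*$. Let $P'_u$ and $\sigma'_u$ be computed in that state, and put $\Delta=\sum_u|P'_u-P_u|$. By (a), the gain on $v$ up to $\mathcal F$ is at most $\theta G$. By Cauchy–Schwarz,

$$\mathbf E\Delta^2\le N\,a(t^*-1)\le N\theta G. \tag{6}$$

**Step 2. Separate the blocks from then on.** Condition on $\mathcal F$. A *replica* for block $u$ is a continuation of $\pi$ in which the leaves below $u$ have their true values. All other unexpanded leaves get fictitious values, drawn afresh from their distributions. Different replicas, for the same block or for different blocks, use independent fictitious values.

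Let $g_u(j)$ be the gain on $u$, starting from $\mathcal F$, from seeing every leaf below $u$ that its first $j$ replicas expand. This is nondecreasing in $j$ and at most $1/4$.

Imagine running $j$ replicas for every block, and then the true continuation of $\pi$. The total gain on $v$ is at least that of the true continuation alone.

In the first stage the blocks are examined independently. By (b), this stage gains at most $6\sum_u\sigma'_ug_u(j)$.

In the second stage, the true values outside $u$ are independent of the leaves below $u$ and of the fictitious values used for $u$. So the true continuation acts on $u$ exactly as one more replica would. By (a), its expected gain on $v$ is at most $\sum_u\big(g_u(j+1)-g_u(j)\big)$.

Average over $j=1,\dots,N$ and write $g_u=g_u(N+1)$. The gain of $\pi$ on $v$ after $\mathcal F$ is at most

$$\sum_u(6\sigma'_u+1/N)\,g_u\;\le\;\sum_u(6\sigma_u+2/N)\,g_u+36N^2\Delta^2 .$$

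Here we used (c), the inequality $24\Delta\le1/N+144N\Delta^2$, and $\sum_u g_u\le N/4$.

Take expectations, add the gain up to $\mathcal F$, and use (6). Since $\theta+36N^3\theta\le1/2$, we obtain

$$G\le12\sum_u(\sigma_u+1/N)\,\mathbf Eg_u . \tag{7}$$

**Step 3. Apply the induction twice.** Put $H=\sum_u(\sigma_u+1/N)F_u$, so that $F_v=\Lambda H$. Write $H=H^-+H^+$, where $H^-$ contains the gulps $t\le t^*$ and $H^+$ the later ones.

Let $\pi_u$ follow $\pi$ up to $\mathcal F$ and then run $N+1$ replicas for $u$ side by side. This is a randomized gulp strategy on the subtree of $u$, with gain at least $\mathbf Eg_u$. Each replica has the same law as the true continuation, and all of them agree in gulp $t^*$. So $\pi_u$ expands $L$ in gulp $t$ with probability at most $p_L(t)$ for $t\le t^*$, and at most $(N+1)p_L(t)$ afterwards.

By (7), (4), induction and superadditivity,

$$G\le24\,\|H^-+(N+1)H^+\| . \tag{8}$$

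Next apply the induction to $\pi$ stopped after gulp $t^*$. Every block has coefficient at least $1/N$ in $H$, so

$$\theta G\le a(t^*)\le2N\|H^-\| . \tag{9}$$

**Step 4. Combine the two periods.** Put $X=(G/24)^q$ and $\beta=(8N^4)^{-q}$. The vectors $H^-$ and $H^+$ have disjoint supports. Thus (8) and (9) imply

$$\beta\|H^-\|^q+\|H^+\|^q\ge\beta X,\qquad \|H^-\|^q\ge\beta X .$$

Adding $1-\beta$ times the second inequality to the first gives

$$\|H\|^q\ge\big(1-(1-\beta)^2\big)X .$$

The loss is of second order in $1-\beta$, which is the reason for using this norm. Indeed $1-\beta\le q\ln(8N^4)\le5q\ell=\delta/10$. Therefore

$$\|H\|\ge(1-\delta^2/100)^{50\ell/\delta}\,\frac{G}{24}\ge e^{-\delta\ell}\,\frac{G}{24}.$$

Finally, (4) gives $\Gamma(v)\le G/\tau\le\Lambda\|H\|=\|F_v\|$. This proves (5). QED.

## Appendix B: Proof of the Supply Theorem

Let $\varphi(P)=\min(P,1-P)^{1-\delta}$, a concave function. We use induction on the height $h$. A leaf yields at most $2\mu_L\le2\varphi(P_L)$. Since $2=K_{-\ell}$, a leaf satisfies the bound with $K_{h'}$ for every $h'\ge-\ell$.

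Let $v$ be internal. Quantities at time $t$ refer to the start of gulp $t$. A stopping time that never occurs contributes zero. For a proper descendant $u$, let $c_u(t)$ be the sum of the weights $w^u_L$ over the leaves of gulp $t$ below $u$.

Suppose $u$ satisfies the theorem with constant $K$. Let $x(t)$ be the posterior probability of an event determined by the leaves outside $u$. The sure event is allowed. For every stopping time $T$,

$$\mathbf E\Big[\sum_{t\ge T}x(t)\,c_u(t)\;\Big|\;\text{state at }T\Big]\le K\,x(T)\,\varphi(P_u(T)). \tag{10}$$

Indeed $c_u(t)$ is known at time $t$, so we may replace $x(t)$ by the indicator of the event. We then condition on the leaves outside $u$ and apply the theorem to $u$.

We bound separately what is collected while $v$ is rare and while it is open.

### B.1 While the node is rare

Fix a bit $o$, define $x_v,x_a,x_b$ for this bit as in §3.1, and consider the times at which $x_v<\tau$. Let $T$ be the first such time. Put $K=K_{h-1}$.

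In the alternative case, (10) bounds the expected amount collected, given the state at $T$, by

$$(1+\delta)K\,(x_a^{1-\delta}+x_b^{1-\delta})\le\frac{(1+\delta)2^\delta}{1-\tau}\,K\,x_v^{1-\delta}\le e^{2\delta}K\,x_v^{1-\delta},$$

with all probabilities taken at time $T$.

In the joint case, give the children fixed names. Whenever $x_v<\tau$,

$$\nu_a\le(1+\delta)x_b+(8/\delta)\,x_b\,\mathbf 1[x_b\le x_a],$$

and symmetrically for $b$. At such times $\min(x_a,x_b)^\delta\le\tau^{\delta/2}=\delta^2/16$. Apply (10) from time $T$ to the first terms of both children. They contribute at most

$$(1+\delta)K\,x_v^{1-\delta}(x_a^\delta+x_b^\delta)\le(1+\delta)(1+\delta^2/16)\,K\,x_v^{1-\delta}.$$

For the second term of $a$, apply (10) from the first time that $x_v<\tau$ and $x_b\le x_a$. It contributes at most $(8/\delta)Kx_v^{1-\delta}x_b^\delta\le(\delta/2)Kx_v^{1-\delta}$, evaluated at that time. The same holds for $b$. The three coefficients of $Kx_v^{1-\delta}$ sum to at most $e^{2\delta}$.

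It remains to bound $\mathbf E\,x_v^{1-\delta}$ at a stopping time where $x_v<\tau$. It is at most $\varphi(P_v)$, by concavity.

If $o$ starts with probability at least $1/2$, we can do better. The probability of the other bit must rise from $\mu_v$ to more than $1-\tau$, which happens with probability at most $2\mu_v$. The expectation is then at most $2\tau^{1-\delta}\mu_v\le\delta\,\varphi(P_v)$.

Summing over both choices of $o$, the expected amount collected while $v$ is rare is at most

$$(1+\delta)e^{2\delta}K_{h-1}\,\varphi(P_v)\le e^{-\delta}K_h\,\varphi(P_v). \tag{11}$$

### B.2 While the node is open

The blocks of $v$ and the numbers $\sigma_u$ make sense in every state, whether or not $v$ is open.

**Lemma.** From any state, for any strategy and any stopping times $T_u$, one for each block,

$$\sum_u\mathbf E\big[\sigma_uV_u\text{ at time }T_u\big]\le(\ell+1)/4 .$$

**Proof.** Let $C(\rho)$ be the probability that $v$ has bit 1 in both copies of §3.2. Put

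$$\Psi=\sum_{i=0}^\ell\big(P_v-C(1-2^{-i})\big).$$

Since $P_v^2\le C(\rho)\le P_v$, we have $0\le\Psi\le(\ell+1)/4$.

Let $f$ be any function of the block bits, and let $y,y'$ be the two copies. Then $\mathbf E[f(y)f(y')]$ is quadratic in each $P_u$. The coefficient of $P_u^2$ is $(1-\rho)\,\mathbf E[\partial_uf(y)\,\partial_uf(y')]$. This is nonnegative, by the expansion used in A.2(b).

Taking $f$ to be the bit of $v$ shows that $\Psi$ is quadratic in $P_u$ with leading coefficient $-\sigma_u$. Taking $f$ to be the indicator that $u$ is pivotal shows that $\sigma_u$ is convex in every other block probability. It does not depend on $P_u$.

Now expand the leaves of each gulp one by one. When the strategy stops, expand all the remaining leaves. Let $Z_u$ be the running sum of $\sigma_u\cdot(\text{change in }P_u)^2$. Then $\Psi+\sum_uZ_u$ is a martingale, so the final values satisfy $\sum_u\mathbf EZ_u\le(\ell+1)/4$.

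Moreover $\sigma_uV_u+Z_u$ is a submartingale. At a step below $u$, the expected fall in $\sigma_uV_u$ equals the expected rise in $Z_u$. At any other step only $\sigma_u$ changes, and it does not fall in expectation. At the end $V_u=0$. Optional stopping therefore bounds $\mathbf E[\sigma_uV_u\text{ at }T_u]$ by the final $\mathbf EZ_u$. QED.

Let $T$ be the first time at which $v$ is open. At that time $\varphi\ge\tau$. By concavity, $T$ occurs with probability at most $\varphi(P_v)/\tau$. Condition on the state at $T$.

Put $\lambda_u=\sigma_u+1/N$, which lies in $[2^{-\ell},3)$. For $j=-1,0,\dots,\ell$, let $T_{u,j}$ be the first time from $T$ on at which $\lambda_u\ge2^{-j}$. For all $t\ge T$,

$$\lambda_u(t)\le\sum_j2^{1-j}\,\mathbf 1[t\ge T_{u,j}] .$$

Every block is a leaf or has height at most $h-\ell$. By (10), the expected amount collected while $v$ is open is at most

$$2\Lambda K_{h-\ell}\sum_j\sum_u\mathbf E\big[\lambda_u\,\varphi(P_u)\text{ at time }T_{u,j}\big].$$

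Considering the cases $\mu_u\ge1/N$ and $\mu_u<1/N$ gives $\varphi(P_u)\le2N^\delta V_u+N^{\delta-1}$. By the Lemma, for each $j$ the sum over $u$ is at most

$$2N^\delta\Big(\frac{\ell+1}4+\frac14\Big)+3N^\delta=\frac{(\ell+8)N^\delta}2 .$$

There are $\ell+2$ values of $j$. Multiply by the probability that $T$ occurs. The expected amount collected while $v$ is open is then at most

$$\frac{\Lambda}{\tau}(\ell+8)^2N^\delta K_{h-\ell}\,\varphi(P_v)\le\frac{24(\ell+8)^2}{\tau^2}\,e^{-2\delta\ell}K_h\,\varphi(P_v)\le\frac\delta2\,K_h\,\varphi(P_v),$$

where the last step is (2).

Add this to (11). Since $e^{-\delta}+\delta/2\le1$, the total is at most $K_h\,\varphi(P_v)$. QED.
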